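\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp Universal Bounds for the Corner Layer of Fluid Models with Many
Multi-Rate Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a buffer that is drained at rate $c=\gamma N$ and fed by $N$
independent copies of a stationary source. The source has finitely many rates
and need not be Markovian. We assume that it switches with finite mean
frequency, that the variance of its time average decays at least like a power,
and that $\gamma$ lies strictly between its mean and peak rates. We obtain the
exact asymptotics, as $N\rightarrow\infty$, of the probability that the buffer
content exceeds $x$. This is done in the corner layer $x=O(1/N)$, and for all
$x\rightarrow0$ if very short sojourns are suitably rare. For non-lattice
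rates, the ratio of this probability to the probability that the input rate
exceeds $c$ is asymptotic to a function of $z=\mathrm{const}\cdot\sqrt{Nx}$.
We prove that this function always lies between $e^{-z}$ and $2zK_{1}(z)$,
that both bounds are best possible for every $z$, and we find its behavior for
large $z$ in closed form. In particular, in the limit the buffer is non-empty
at most twice as often as the link is overloaded. If the switching frequencies
are symmetric, as for any mixture of \textbf{on}-\textbf{off} sources, the
sharp constant is $\sqrt{3}$. For lattice rates the bounds hold after a
weighted average over the position of $c$ between lattice points.
\end{abstract}

\section{Introduction}

In a fluid model of a communication link, $N$ sources send at a total rate
$Z(t)$, the link transmits at rate $c$, and the excess is stored in a buffer.
The overload probability $\Pr[Z>c]$ concerns a sum of independent variables,
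and its asymptotics are classical \cite{BR}. The quantity needed for design is
the distribution of the steady state buffer content $X$, which depends on the
whole past of the input. It is natural to ask how much $\Pr[X>x]$ can differ
from $\Pr[Z>c]$ when $x$ is small, and which features of the sources matter.

For exponential \textbf{on}-\textbf{off} sources, the distribution of $X$ was
found by Anick, Mitra and Sondhi \cite{AMS} and expanded for large $N$ by
Morrison \cite{Morrison}. Dominici and Knessl \cite{DK} analyzed the same
model formally by the ray method, with the aim of reaching models that have no
exact solution (see also \cite{DK2}). The rays that describe overflow all
start in a corner layer, where $x=O(1/N)$ and $Z-c=O(1)$. This layer fixes the
amplitude of the rays, and it is also where a non-empty buffer typically lies.
It is governed by a backward/forward equation with data on half of the
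boundary. In \cite{DK} this equation is solved by Bessel functions, which is
possible because separation of variables gives a three-term recurrence.

For sources with several rates the recurrence has more terms, and $Z$ can jump
across the level $c$. The corner problem then becomes a first passage problem
for the integral of a compound Poisson process with jumps of both signs. The
explicit results on such problems that we know of use either self-similarity,
as in \cite{PS}, or the property that the integrand cannot change sign without
vanishing, as in \cite{BBT}. Neither is available here.

For general sources, small buffers have been studied with logarithmic
accuracy. Weiss \cite{Weiss} found that for $x=Ny$ the decay rate in $N$ grows
like $\sqrt{y}$ near $y=0$. This was extended to general Markov sources by
Mandjes \cite{Mandjes}, and to semi-Markov sources by Mandjes and Kim
\cite{MK}, who showed that the sojourn times enter only through their means.
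Likhanov and Mazumdar \cite{LM} obtained exact asymptotics in discrete time,
where the corner layer is absent. In continuous time there are upper bounds
based on the formula of Bene\v{s} \cite{BGRS}.

Here we derive the corner layer rigorously for general sources, and we find
the best possible bounds for it. Suppose that the source has finitely many
rates, switches with finite mean frequency, and has a time average whose
variance decays at least like a power. Let $c=\gamma N$, with $\gamma$
strictly between the mean and peak rates. For non-lattice rates we show that
\begin{equation}
\Pr[X>x]\sim\Pr[Z>c]\,M(\theta Nx),\qquad N\rightarrow\infty, \label{I1}
\end{equation}
when $Nx$ is bounded. Under a mild condition on short sojourns, which Markov
sources satisfy, this holds whenever $x\rightarrow0$. The constant $\theta$
and the function $M$ depend on the source only through the distribution of its
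rate and its mean switching frequencies. Our main result is that, for every
such source,
\begin{equation}
e^{-z}\leq M(\chi)\leq2zK_{1}(z),\qquad z=2\sqrt{\omega\chi}. \label{I2}
\end{equation}
Here $\omega$ is an explicit constant and $K_{1}$ is the modified Bessel
function, so that the right side equals $2$ at $z=0$. Neither bound can be
improved at any $z$, even for Markov sources. If the switching frequencies are
symmetric, the factor $2$ can be replaced by $\sqrt{3}$, and this is best
possible at $z=0$. We also prove that $M(\chi)\sim\kappa e^{-z}$ as
$\chi\rightarrow\infty$, with $\kappa$ explicit. This is the amplitude to which
an outer expansion has to be matched. For lattice rates, (\ref{I1}) holds with
a function that depends on the position of $c$ between lattice points, and $M$
is a weighted average of these functions.

We do not have a closed form for $M$. The upper bound in (\ref{I2}) comes
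instead from two comparison arguments. The first uses a symmetry of the corner
equation, which maps its solution to another solution with non-negative
boundary data. The second expresses $M(0)$ through a conformal radius, which
we estimate by the Schwarz lemma and by Dirichlet's principle. Conformal
gluing is a familiar tool for other queueing problems \cite{CB}. The
representation of $M$ as the mean of an exponentiated supremum is of the type
introduced by Pickands for Gaussian extremes; for time averages of Gaussian
processes see \cite{DT}.

Section 2 gives the assumptions and defines $M$. Section 3 proves (\ref{I1}).
Sections 4 and 5 treat the shape of $M$ and its value at $0$, and Section 6
shows that the bounds are sharp. Section 7 collects the formulas.

\section{Problem statement}

\subsection{The sources}

A source is a stationary process $R(t)$, $t\in\mathbb{R}$, with
right-continuous paths. It takes finitely many distinct real values $r_{i}$,
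with probabilities $\pi_{i}>0$. Negative values, which describe consumers, are
allowed. Throughout the paper we assume the following.

\begin{enumerate}
\item[(A)] The mean number $\nu_{ij}$ of jumps from $r_{i}$ to $r_{j}$ per unit
time is finite, for all $i\neq j$.

\item[(B)] For some $\delta>0$, the variance of $t^{-1}\int_{0}^{t}R(s)\,ds$ is
$O(t^{-\delta})$ as $t\rightarrow\infty$.
\end{enumerate}

\noindent Let $n(t)$ be the number of jumps in $(0,t]$, and put
$\varepsilon(t)=\E[n(t);\,n(t)\geq2]$. By (A) and Korolyuk's theorem
\cite[Section 3.3]{DVJ}, $\varepsilon(t)=o(t)$ as $t\rightarrow0$. To go beyond
the range $x=O(1/N)$ we use one more condition.

\begin{enumerate}
\item[(C)] $\varepsilon(t)=O(t^{2})$ as $t\rightarrow0$.
\end{enumerate}

All three conditions hold for functions of finite irreducible Markov chains.
Conditions (A) and (B) hold for alternating renewal \textbf{on}-\textbf{off}
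sources whose periods have a finite moment of some order greater than one. If
the distribution functions of the periods are $O(t)$ at $0$, then (C) holds as
well. The conditions are preserved by independent sums. Thus several classes
in fixed rational proportions are covered, by regarding a group of sources as
one source.

Stationarity gives the balance equations $\sum_{j}\nu_{ij}=\sum_{j}\nu_{ji}$.
We call the source \emph{symmetric} if $\nu_{ij}=\nu_{ji}$ for all $i\neq j$.
Examples are time-reversible sources, all \textbf{on}-\textbf{off} sources,
and independent sums of these.

Let $Z(t)$ be the sum of $N$ independent copies of $R(t)$, and let $Z=Z(0)$.
We fix $\gamma$ with
\begin{equation}
\E R(0)<\gamma<\max_{i}r_{i},\qquad c=\gamma N. \label{stab}
\end{equation}
The steady state buffer content is
\[
X=\sup_{t\geq0}\int_{-t}^{0}[Z(s)-c]\,ds .
\]
Let $\Lambda(s)=\ln\sum_{i}\pi_{i}e^{sr_{i}}$, and define the positive numbers
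$\theta$, $\sigma$ and $I$ by
\[
\Lambda^{\prime}(\theta)=\gamma,\qquad\sigma^{2}=\Lambda^{\prime\prime}
(\theta),\qquad I=\theta\gamma-\Lambda(\theta).
\]
The rates are \emph{lattice} if their differences generate a group
$d\mathbb{Z}$, $d>0$. In that case we define $\alpha\in\lbrack0,d)$ by
$c-\alpha\in Nr_{i}+d\mathbb{Z}$. By the Bahadur--Rao theorem \cite{BR},
$\Pr[Z>c]$ has exact order $N^{-1/2}e^{-NI}$, and for non-lattice rates
\begin{equation}
\Pr[Z>c]\sim\frac{e^{-NI}}{\theta\sigma\sqrt{2\pi N}}. \label{BR}
\end{equation}

\subsection{The corner function}

Let $V_{t}$ be the compound Poisson process with $V_{0}=0$ and jump measure
\begin{equation}
\Pi=\sum_{i\neq j}\nu_{ij}\,e^{\theta r_{j}-\Lambda(\theta)}\,\delta
_{\theta(r_{i}-r_{j})}. \label{Pi}
\end{equation}
Its total mass $\lambda$ is positive, by (B) and (\ref{stab}). We write
\[
\psi(s)=\ln\E e^{sV_{1}}=\int(e^{sy}-1)\,\Pi(dy),\qquad\Phi(s)=-\int_{0}
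^{s}\psi(t)\,dt .
\]
The balance equations give $\psi(1)=0$, so that $\psi<0$ on $(0,1)$. We shall
need the positive constants
\begin{align}
\omega & =\Phi(1)=e^{-\Lambda(\theta)}\sum_{i\neq j}\nu_{ij}\left[  e^{\theta
r_{j}}-\frac{e^{\theta r_{j}}-e^{\theta r_{i}}}{\theta(r_{j}-r_{i})}\right]
,\label{omega}\\
\mu & =-\psi^{\prime}(0)=\theta e^{-\Lambda(\theta)}\sum_{i\neq j}\nu
_{ij}(r_{j}-r_{i})e^{\theta r_{j}},\qquad\kappa=\sqrt{\frac{\mu}{2\omega}}.
\label{kappa}
\end{align}
For $\chi\geq0$ we define
\begin{equation}
A_{\chi}=\sup_{t>0}\frac{1}{t}\left(  \int_{0}^{t}V_{s}\,ds-\chi\right)
,\qquad M(\chi)=\E e^{A_{\chi}},\qquad z=2\sqrt{\omega\chi}. \label{M}
\end{equation}
Multiplying $\Pi$ by a constant only changes the unit of time. It leaves
$\kappa$ unchanged, and also $M$ as a function of $z$.

For lattice rates we also put
\begin{equation}
M_{\alpha}(\chi)=\E\exp\left(  \theta d\left\lceil \frac{A_{\chi}
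/\theta-\alpha}{d}\right\rceil \right)  . \label{Ma}
\end{equation}
For real $a$, the map $\alpha\mapsto\alpha+d\lceil(a-\alpha)/d\rceil$ carries
Lebesgue measure on $[0,d)$ to Lebesgue measure on $[a,a+d)$. Hence
\begin{equation}
M(\chi)=\frac{\theta}{e^{\theta d}-1}\int_{0}^{d}M_{\alpha}(\chi
)\,e^{\theta\alpha}\,d\alpha,\qquad e^{-\theta d}\leq\frac{M_{\alpha}(\chi
)}{M(\chi)}\leq e^{\theta d}. \label{avg}
\end{equation}
Below, $C$, $c_{0}$ and $c_{1}$ denote positive constants that depend only on
the source and on $\gamma$. The value of $C$ may change from line to line.

\section{The corner layer}

\subsection{A first estimate of $M$}

Let $Y_{t}=t^{-1}\int_{0}^{t}V_{s}\,ds=\int_{0}^{t}(1-s/t)\,dV_{s}$. Then
$\E e^{Y_{t}}=e^{-\omega t}$, and so
\[
M(\chi)\geq\sup_{t>0}e^{-\omega t-\chi/t}=e^{-z}.
\]
For an upper bound we count upcrossings, as in the formulas of Rice and
Bene\v{s}. If $\chi>0$, then $\exp(Y_{t}-\chi/t)$ tends to $0$ as
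$t\rightarrow0$. Its supremum is at most the integral of the positive part of
its derivative. Therefore
\[
M(\chi)\leq\int_{0}^{\infty}e^{-\chi/t}\,\E\left[  e^{Y_{t}}\left(
V_{t}-Y_{t}+\frac{\chi}{t}\right)  ^{+}\right]  \frac{dt}{t}.
\]
Under the probability with density $e^{Y_{t}+\omega t}$, the variable
$V_{t}-Y_{t}=\int_{0}^{t}(s/t)\,dV_{s}$ has mean and variance
\[
t\int_{0}^{1}(1-s)\psi^{\prime}(s)\,ds=-\omega t,\qquad t\int_{0}^{1}
(1-s)^{2}\psi^{\prime\prime}(s)\,ds=(\mu-2\omega)t .
\]
In particular $\kappa\geq1$. The positive part of a centered variable has mean
at most half its standard deviation. Thus
\[
M(\chi)\leq\int_{0}^{\infty}e^{-\omega t-\chi/t}\left[  \left(  \frac{\chi}
{t}-\omega t\right)  ^{+}+\frac{1}{2}\sqrt{(\mu-2\omega)t}\right]  \frac
{dt}{t}.
\]
The first term integrates to $e^{-z}$, and $\int_{0}^{\infty}t^{-1/2}
e^{-\omega t-\chi/t}dt=\sqrt{\pi/\omega}\,e^{-z}$. We conclude that
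\begin{equation}
e^{-z}\leq M(\chi)\leq\left[  1+\sqrt{\frac{\pi}{2}(\kappa^{2}-1)}\right]
e^{-z}. \label{first}
\end{equation}
By monotone convergence, $M$ is continuous at $0$ and (\ref{first}) holds
there too. It is clear from (\ref{M}) that $M$ is convex and non-increasing.
The same calculation with $\chi=0$, started at a time $T\geq1$, gives
\begin{equation}
\E\sup_{t\geq T}e^{Y_{t}}\leq Ce^{-\omega T}. \label{lateV}
\end{equation}

\subsection{Long periods of overload}

We next prove the analog of (\ref{lateV}) for the sources. For large $N$ and
$1\leq T\leq\sqrt{N}$,
\begin{equation}
\Pr\left[  \int_{-t}^{0}[Z(s)-c]\,ds>0\text{ for some }t\geq\frac{T}
{N}\right]  \leq Ce^{-c_{0}T}\Pr[Z>c]. \label{lateZ}
\end{equation}
For a small $\eta\in(0,1)$, to be chosen below, put
\[
\bar{R}_{t}=\frac{1}{t}\int_{-t}^{0}R(s)\,ds,\qquad R_{t}^{\ast}=\max_{t\leq
s\leq(1+\eta)t}\bar{R}_{s}.
\]
We have $0\leq R_{t}^{\ast}-\bar{R}_{t}\leq\eta(\max r_{i}-\min r_{i})$, and
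the difference vanishes if $R$ has no jump in $[-2t,0]$. Let $P(t)$ be the
probability that the sum of $N$ independent copies of $R_{t}^{\ast}$ exceeds
$c$. The left side of (\ref{lateZ}) is at most the sum of $P(t)$ over
$t=(1+\eta)^{j}T/N$, $j\geq0$.

Consider first large $t$. Fix $\gamma^{\prime}$ with $\E R(0)<\gamma^{\prime
}<\gamma$. By (B), $\Pr[R_{t}^{\ast}>\gamma^{\prime}]\leq Ct^{-\delta}$,
uniformly for small $\eta$. If the sum exceeds $c$, then at least $aN$ of its
terms exceed $\gamma^{\prime}$, where $a=(\gamma-\gamma^{\prime})/(\max
r_{i}-\gamma^{\prime})$. So $P(t)\leq2^{N}(Ct^{-\delta})^{aN}$ for large $t$.
We can therefore choose $t_{1}$, independent of $\eta$, so that the terms with
$t>t_{1}$ add up to $O(e^{-2NI})$.

For $t\leq t_{1}$ we use the identity
\[
e^{\Lambda(\theta)}-\E e^{\theta\bar{R}_{t}}=\E\left[  \frac{1}{t}\int
_{-t}^{0}e^{\theta R(s)}ds-e^{\theta\bar{R}_{t}}\right]  .
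\]
By Jensen's inequality the bracket is non-negative, and its mean is a positive
continuous function of $t>0$. The bracket is bounded away from zero when $R$
has exactly one jump in $[-t,0]$, located in the middle third. This event has
probability at least $\frac{t}{3}\sum\nu_{ij}-\varepsilon(t)$. Hence the mean
is at least a constant times $t$ on $(0,t_{1}]$. Replacing $\bar{R}_{t}$ by
$R_{t}^{\ast}$ costs at most $C\eta t$, so we can fix $\eta$ with
\[
\E e^{\theta R_{t}^{\ast}}\leq e^{\Lambda(\theta)-c_{0}t},\qquad0<t\leq
t_{1}.
\]
Chernoff's bound now gives $P(t)\leq e^{-NI-c_{0}Nt}$. For $t$ less than some
$t_{0}>0$, the law of $R_{t}^{\ast}$ tilted by $e^{\theta R_{t}^{\ast}}$ has
variance at least $\sigma^{2}/2$. By the Berry--Esseen theorem, the tilted sum
then lies in any unit interval with probability $O(N^{-1/2})$. This improves
the bound to $P(t)\leq CN^{-1/2}e^{-NI-c_{0}Nt}$ for $t<t_{0}$. Only a bounded
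number of terms have $t_{0}\leq t\leq t_{1}$. Adding the three groups of terms
proves (\ref{lateZ}).

\subsection{The local limit}

Let $x=x_{N}\geq0$. Suppose either that $Nx$ is bounded, or that (C) holds and
$x\rightarrow0$. We fix a large number $L$ and introduce
\[
\chi=\theta Nx,\qquad T=L(1+z),\qquad t=T/N .
\]
In both cases
\begin{equation}
T=o(\sqrt{N}),\qquad N[\varepsilon(t)+t^{2}]\rightarrow0. \label{small}
\end{equation}
For a path $p$ on $[0,T]$ let
\[
A(p)=\sup_{0<s\leq T}\frac{1}{s}\left(  \int_{0}^{s}p-\chi\right)  .
\]
Put $\xi(s)=\theta\lbrack Z(-s/N)-Z]$. The event $\mathcal{O}$ that $\int
_{-s}^{0}(Z-c)>x$ for some $s\leq t$ is the event $\theta(Z-c)>-A(\xi)$. Let
$\tilde{\E}$ denote expectation under the probability with density $e^{\theta
Z-N\Lambda(\theta)}$. The sources are still independent, $R(0)$ now has mean
$\gamma$, and
\begin{equation}
\Pr[\mathcal{O}]=e^{-NI}\,\tilde{\E}\left[  e^{-\theta(Z-c)};\ \theta
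(Z-c)>-A(\xi)\right]  . \label{O}
\end{equation}

Given $R(0)=r_{j}$, a source has no jump in $[-t,0]$ with probability at least
$1-\ell t$, where $\ell=\max_{j}\pi_{j}^{-1}\sum_{i}\nu_{ij}$. By independent
randomization we can declare some of the sources without jumps to be
\emph{frozen}, so that this has probability exactly $1-\ell t$ for every $j$.
The number $U$ of unfrozen sources is binomial with mean $\ell T$. We
condition on the set of these sources and on their paths. This determines
$\xi$, and
\[
-C(U+T)\leq A(\xi)\leq CU .
\]
Conditionally, $Z-c$ is a known quantity of size $O(U)$ plus the sum of $N-U$
independent copies of the tilted variable $R(0)-\gamma$.

We apply the local limit theorem to this sum. A sum of $n$ such variables lies
in an interval of fixed length $h$, at a distance $o(\sqrt{n})$ from the
origin, with probability asymptotic to $h/(\sigma\sqrt{2\pi n})$, uniformly in
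the position of the interval \cite{Stone}. For lattice rates the same holds for
a single lattice point, with $h=d$ \cite[Section XV.5]{Feller}. In both cases
every unit interval has probability $O(n^{-1/2})$. Define
\[
\varrho(a)=e^{a}\quad\text{(non-lattice)},\qquad\varrho(a)=e^{\theta
d\lceil(a/\theta-\alpha)/d\rceil}\quad\text{(lattice)},
\]
and choose $U_{N}$ with $U_{N}/T\rightarrow\infty$ and $U_{N}=o(\sqrt{N})$.
Uniformly on $U\leq U_{N}$, the conditional value of the right side of
(\ref{O}) is
\[
\lbrack1+o(1)]\,\Pr[Z>c]\,\varrho(A(\xi)).
\]
For $U\leq N/2$ it is at most $C\Pr[Z>c]e^{CU}$, and for every $U$ it is at
most $C\sqrt{N}\Pr[Z>c]e^{CU}$. Markov's inequality gives $\tilde{\E}
[e^{CU};U>n]\leq e^{O(T)-n}$. We use this with $n=U_{N}$ and $n=N/2$, and
obtain
\begin{equation}
\frac{\Pr[\mathcal{O}]}{\Pr[Z>c]}=[1+o(1)]\,\tilde{\E}\varrho(A(\xi
))+o(e^{-z}). \label{local}
\end{equation}

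\subsection{Replacing the sources by Poisson processes}

Write $\xi=\sum_{k=1}^{N}\xi^{k}$, where $\xi^{k}$ is the contribution of the
$k$th source. On $[0,T]$, write $V=\sum_{k=1}^{N}V^{k}$, where the $V^{k}$ are
independent compound Poisson processes with jump measure $\Pi/N$. We exchange
the summands one at a time, as in Lindeberg's method.

On paths with exactly one jump, of size $y$ at time $s$, the tilted law of
$\xi^{k}$ and the law of $V^{k}$ are both bounded above by the measure
$N^{-1}\Pi(dy)\,ds$. For $\xi^{k}$ this follows from the definition of
$\nu_{ij}$, since a single jump from $r_{i}$ to $r_{j}$ in $[-t,0]$ forces
$R(0)=r_{j}$. The missing masses are $O(\varepsilon(t))$ and $O(t^{2})$,
respectively, and so are the probabilities of two or more jumps. The paths of
$\xi^{k}$ are uniformly bounded, and those of $V^{k}$ are bounded by a
constant times a Poisson variable of mean $\lambda t$. Hence the difference
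$\Delta$ of the two laws satisfies
\[
\int e^{\Vert p\Vert}\,|\Delta|(dp)=O(\varepsilon(t)+t^{2}),
\]
where $\Vert p\Vert$ is the supremum norm.

For any path $p_{0}$, the function $F(p)=\varrho(A(p_{0}+p))$ satisfies
$F(p)\leq Ce^{\Vert p\Vert}F(0)$ and $\E F(V^{k})\geq e^{-\lambda t}F(0)$. It
follows that
\[
\tilde{\E}F(\xi^{k})=\left[  1+O(\varepsilon(t)+t^{2})\right]  \E F(V^{k}),
\]
uniformly in $p_{0}$. After $N$ exchanges, (\ref{small}) gives $\tilde
{\E}\varrho(A(\xi))\sim\E\varrho(A(V))$.

It remains to remove the time horizon. By (\ref{lateV}) and (\ref{lateZ}),
both $\E\varrho(A_{\chi})-\E\varrho(A(V))$ and $(\Pr[X>x]-\Pr[\mathcal{O}
])/\Pr[Z>c]$ lie between $0$ and $Ce^{-c_{1}T}$. If $c_{1}L\geq1$, this bound
is at most $Ce^{-c_{1}L}e^{-z}$. On the other hand $\E\varrho(A_{\chi})\geq
e^{-z}/C$, by (\ref{first}). Letting $N\rightarrow\infty$ in (\ref{local}),
and then $L\rightarrow\infty$, proves our first result.

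\begin{result}
\label{R1}Assume (A), (B) and (\ref{stab}). Let $x=x_{N}\geq0$, and suppose
either that $Nx$ is bounded, or that (C) holds and $x\rightarrow0$. Then, as
$N\rightarrow\infty$,
\[
\frac{\Pr[X>x]}{\Pr[Z>c]}\sim\left\{
\begin{array}[c]{ll}
M(\theta Nx) & \text{for non-lattice rates,}\\
M_{\alpha}(\theta Nx) & \text{for lattice rates.}
\end{array}
\right.
\]
\end{result}

\section{The shape of the corner layer}

\subsection{The backward/forward equation}

For $v\in\mathbb{R}$ and $\chi\geq0$ we set
\begin{gather*}
Q_{v}=\sup_{t\geq0}\int_{0}^{t}(v+V_{s})\,ds,\qquad m(v,\chi)=\Pr[Q_{v}
>\chi]=\Pr[A_{\chi}>-v],\\
\bar{m}(v,\chi)=\int_{\chi}^{\infty}m(v,\chi^{\prime})\,d\chi^{\prime
}=\E(Q_{v}-\chi)^{+}.
\end{gather*}
Then
\begin{equation}
\hat{m}(s,\chi):=\int_{-\infty}^{\infty}e^{-sv}m(v,\chi)\,dv=\frac{1}{s}\,\E
e^{sA_{\chi}},\qquad0<\re s\leq1. \label{mhat}
\end{equation}
In particular $\hat{m}(1,\chi)=M(\chi)$. Also $|\hat{m}(s,\chi)|\leq
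M(\chi)^{\re s}/|s|$, which decays faster than any power of $\chi$ by
(\ref{first}). Markov's inequality gives $m\leq e^{v/2}M(\chi)^{1/2}$. The
function $\bar{m}$ is convex and non-decreasing in $v$, so its right
derivative satisfies $0\leq\bar{m}_{v}(v,\chi)\leq\bar{m}(v+1,\chi)$. Thus
\begin{equation}
(1+\chi)\,m+\bar{m}+\bar{m}_{v}\leq Ce^{v/2}. \label{growth}
\end{equation}
All derivatives in $v$ will be taken from the right.

Conditioning on the first jump of $V$ gives, for $v\neq0$,
\begin{equation}
m(v,\chi)=e^{-\lambda t_{\ast}}m(v,0)+\int_{0}^{t_{\ast}}e^{-\lambda t}\int
m(v+y,\chi-vt)\,\Pi(dy)\,dt, \label{mild}
\end{equation}
where $t_{\ast}=\chi/v$ if $v>0$ and $t_{\ast}=\infty$ if $v<0$. So
$m(v,\cdot)$ is Lipschitz on $[0,\infty)$. With $\mathcal{L}f(v)=\int
[f(v+y)-f(v)]\,\Pi(dy)$, we get
\begin{equation}
v\,m_{\chi}=\mathcal{L}m,\qquad m(v,0)=1\quad\text{for }v>0. \label{BF}
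\end{equation}
For the model of \cite{AMS}, the resulting equation for $e^{-v}m$ is the
corner equation of \cite[Section 4]{DK}. Integrating (\ref{BF}) from $\chi$ to
$\infty$ yields
\begin{equation}
v\,m=-\mathcal{L}\bar{m}, \label{int}
\end{equation}
and the transform of (\ref{int}) is
\begin{equation}
\frac{\partial\hat{m}}{\partial s}(s,\chi)=-\Phi^{\prime}(s)\int_{\chi
}^{\infty}\hat{m}(s,\chi^{\prime})\,d\chi^{\prime},\qquad0<\re s<1. \label{KG}
\end{equation}

We need some regularity. Let $\mathbb{G}$ be the countable group generated by
the support of $\Pi$. If $v\notin\mathbb{G}$, no point of $v+\mathbb{G}$ is
zero, and repeated use of (\ref{BF}) shows that $m(v,\cdot)$ is smooth on
$[0,\infty)$. By (\ref{growth}) and (\ref{int}), $m$ is locally Lipschitz in
$v\neq0$, uniformly in $\chi$, and
\begin{equation}
m_{v}=-(m+\mathcal{L}\bar{m}_{v})/v . \label{mv}
\end{equation}
For $v\notin\mathbb{G}$ we may therefore differentiate $m(v,\chi
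)-m(v,0)=\int_{0}^{\chi}v^{-1}\mathcal{L}m$ under the integral sign. This
shows that $m_{v}$ is continuously differentiable in $\chi$, and that
$(m_{v})_{\chi}=(m_{\chi})_{v}$.

\subsection{A symmetry of the equation}

We introduce the operator
\[
\mathcal{W}f(v)=\int\left[  \frac{f(v+y)-f(v)}{y}-f^{\prime}(v)\right]
\Pi(dy).
\]
It commutes with $\mathcal{L}$, and $\mathcal{W}(vf)=v\mathcal{W}
f+\mathcal{L}f$. For $v\notin\mathbb{G}$ define
\[
q=\chi\,m_{\chi\chi}+\mathcal{W}m .
\]
From (\ref{BF}) we have $v\mathcal{W}m_{\chi}=\mathcal{WL}m-\mathcal{L}m_{\chi
}$. Hence
\[
v\,q_{\chi}=\mathcal{L}m_{\chi}+\chi\mathcal{L}m_{\chi\chi}+\mathcal{WL}
m-\mathcal{L}m_{\chi}=\mathcal{L}q .
\]
Thus $q$ solves the same equation as $m$. Its boundary values involve the
unknown half of $m(\cdot,0)$, but their sign is known. Indeed $m\leq1$, and
$m(\cdot,0)=1$ on $(0,\infty)$, so that
\begin{equation}
q(v,0)=\int_{y<0}\frac{1-m(v+y,0)}{|y|}\,\Pi(dy)\geq0,\qquad v>0. \label{qBC}
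\end{equation}

We claim that $q(v,\cdot)\geq0$ for almost every $v$. Some care is needed,
because the derivatives of $m$ are singular at $v=0$. Let $\rho(v)$ be the
least of the numbers $1$, $|v|$ and $|v+y|$, with $y$ in the support of $\Pi$.
From $m_{\chi\chi}=v^{-1}\mathcal{L}(v^{-1}\mathcal{L}m)$, (\ref{growth}) and
(\ref{mv}) we get
\begin{equation}
|q(v,\chi)|\leq Ce^{v/2}\rho(v)^{-2}. \label{qbound}
\end{equation}
Since $q$ is bounded in $\chi$, it satisfies the integral equation
(\ref{mild}) in place of $m$. We iterate this equation $j$ times. All the
boundary terms are non-negative by (\ref{qBC}). If $S_{j}$ is the value of $V$
after its $j$th jump, (\ref{qbound}) gives
\begin{equation}
q(v,\chi)\geq-C\,\E\left[  e^{(v+S_{j})/2}\rho(v+S_{j})^{-2}\right]  .
\label{iter}
\end{equation}
Let $p$ be the number of atoms of $\Pi$. Then $S_{j}$ has at most $(j+1)^{p}$
possible values. The set of $v$ such that $\rho(v+S_{j})<j^{-p-2}$ for one of
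these values has Lebesgue measure $O(j^{-2})$. By the Borel--Cantelli lemma,
almost every $v$ lies in only finitely many of these sets. Moreover
\[
\E e^{S_{j}/2}=\left[  1+\psi(1/2)/\lambda\right]  ^{j}
\]
decays geometrically. So the right side of (\ref{iter}) tends to zero for
almost every $v$, which proves the claim.

Now let $\varphi\geq0$ be smooth, with compact support in $(0,\infty)$. The
function $f(v)=\int\varphi\,m\,d\chi=\int\varphi^{\prime}\,\bar{m}\,d\chi$ is
locally Lipschitz and non-decreasing, and it vanishes at $-\infty$. Therefore
$\int e^{-v}f^{\prime}\,dv=\int e^{-v}f\,dv=\int\varphi M\,d\chi$, and
\[
\int e^{-v}\,\mathcal{W}f\,dv=\int\left(  \frac{e^{y}-1}{y}-1\right)
\Pi(dy)\int\varphi M\,d\chi=-\omega\int\varphi M\,d\chi .
\]
We multiply $q\geq0$ by $e^{-v}\varphi(\chi)$ and integrate, first in $\chi$
and then in $v$. The outcome is $\int[(\chi\varphi)^{\prime\prime}
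-\omega\varphi]M\,d\chi\geq0$. In the sense of distributions, this says that
\begin{equation}
\chi M^{\prime\prime}\geq\omega M,\qquad\chi>0. \label{sub}
\end{equation}

Equality holds in (\ref{sub}) for the function
\begin{equation}
B(\chi)=zK_{1}(z)=\int_{0}^{\infty}e^{-t-\omega\chi/t}\,dt,\qquad B(0)=1.
\label{B}
\end{equation}
So the Wronskian $M^{\prime}B-MB^{\prime}$ is non-decreasing. It tends to zero
at infinity, because $M$ and $B$ are convex and decrease to zero. Hence it is
non-positive, and $M/B$ is non-increasing.

\subsection{The limit $\chi\rightarrow\infty$}

For $0<s\leq1$ let $w=\omega-\Phi(s)\in\lbrack0,\omega)$. By (\ref{KG}), the
$n$th derivative of $\hat{m}(s,0)$ with respect to $w$ is
\[
\int_{0}^{\infty}\frac{\chi^{n-1}}{(n-1)!}\,\hat{m}(s,\chi)\,d\chi,\qquad
n\geq1.
\]
These derivatives are non-negative, and continuous up to $w=0$. By Bernstein's
theorem, a function with this property is the sum of its Taylor series on
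$[0,\omega)$ \cite[Section VII.2]{Feller}. We sum the series, put $\beta
=\sqrt{w/\omega}$ and $g(z)=M(\chi)/B(\chi)$, and find that
\begin{equation}
\hat{m}(s,0)-M(0)=\int_{0}^{\infty}g(z)\,zK_{1}(z)\,\beta I_{1}(\beta z)\,dz,
\label{taub}
\end{equation}
where $I_{1}$ is the modified Bessel function of the first kind.

Let $s\rightarrow0$. The left side of (\ref{taub}) is asymptotic to $1/s$.
Since $\Phi(s)\sim\mu s^{2}/2$, we have $1-\beta\sim\kappa^{2}s^{2}/2$. Bounded
ranges of $z$ contribute $O(1)$ to the integral, while
\[
zK_{1}(z)\,\beta I_{1}(\beta z)\sim\frac{1}{2}e^{-(1-\beta)z},\qquad
z\rightarrow\infty,\quad\beta\rightarrow1.
\]
Therefore
\[
\int_{0}^{\infty}g(z)e^{-az}\,dz\sim\kappa\sqrt{2/a},\qquad a\rightarrow0.
\]
We have just shown that $g$ is monotone. The Tauberian theorem for monotone
densities \cite[Section XIII.5]{Feller} thus gives $g(z)\sim\kappa
\sqrt{2/(\pi z)}$. Since $zK_{1}(z)\sim\sqrt{\pi z/2}\,e^{-z}$, we arrive at
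the following.

\begin{result}
\label{R2}Assume (A), (B) and (\ref{stab}). Then $M(\chi)/[zK_{1}(z)]$ is
non-increasing, and
\[
e^{-z}\leq M(\chi)\leq M(0)\,zK_{1}(z),\qquad\chi\geq0.
\]
Moreover $M(\chi)\sim\kappa e^{-z}$ as $\chi\rightarrow\infty$, with $\kappa$
given by (\ref{kappa}).
\end{result}

\section{The boundary $x=0$}

It remains to bound $M(0)$. The facts about conformal maps that we use can be
found in \cite{Ahlfors} and \cite{Duren}.

\subsection{$M(0)$ and a conformal radius}

In the strip $0<\re s<1$ we have $\re\Phi^{\prime}(s)\geq-\psi(\re s)>0$. So
$\Phi$ is injective there, and the curve $\Phi(\frac{1}{2}+i\mathbb{R})$ meets
each horizontal line exactly once. Let
\[
D=\left\{  \Phi(s)+r:\ \re s=\tfrac{1}{2},\ r>0\right\}
\]
be the region to the right of this curve. The strip $\frac{1}{2}<\re s<1$ is
mapped into $D$. We form a Riemann surface $\mathcal{S}$ from the half-plane
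$\re s<1$ and the region $D$, by identifying $s$ with $\zeta=\Phi(s)$ on this
strip. It is a topological plane, made up of $H=\{\re s<\frac{1}{2}\}$, the
seam $\re s=\frac{1}{2}$, and $D$.

Let $\mathcal{J}(y)=J_{0}(2\sqrt{y})$, so that $(y\mathcal{J}^{\prime
})^{\prime}=-\mathcal{J}$. For $0<\re s<1$ and $r\geq0$ put
\begin{align}
k(s,r) & =\int e^{-sv}\,\E\left[  \mathcal{J}(rQ_{v});\,Q_{v}>0\right]
dv\label{k}\\
& =\hat{m}(s,0)+\int_{0}^{\infty}r\mathcal{J}^{\prime}(r\chi)\,\hat{m}
(s,\chi)\,d\chi.\nonumber
\end{align}
Differentiating the second expression, and using (\ref{KG}), we obtain
\[
\frac{\partial k}{\partial r}=-\int_{0}^{\infty}\mathcal{J}(r\chi)\,\hat
{m}(s,\chi)\,d\chi,\qquad\frac{\partial k}{\partial s}=\Phi^{\prime}
(s)\frac{\partial k}{\partial r}.
\]
For $\re s=\frac{1}{2}$, the last relation is the Cauchy--Riemann equation for
$k$ as a function of $\zeta=\Phi(s)+r\in D$. On the seam this function equals
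$s^{-1}\E e^{sA_{0}}$, which is meromorphic in $\re s<1$ because $A_{0}\geq0$.
By Morera's theorem the two functions form a single meromorphic function $k$
on $\mathcal{S}$. Its only pole is at $s=0$, and is simple with residue $1$.

This function tends to zero at infinity in $\mathcal{S}$. In $H$ this follows
from $|k|\leq M(0)/|s|$. For $D$ and the seam, note that $e^{-v/2}
\E[\mathcal{J}(rQ_{v});Q_{v}>0]$ depends continuously on $r$ in $L^{1}(dv)$
and tends to zero as $r\rightarrow\infty$, by dominated convergence. So the
Riemann--Lebesgue lemma applies to (\ref{k}) uniformly in $r$.

It follows that $k$ takes every non-zero value as many times as it takes the
value $\infty$, that is, exactly once. It has no zero. Otherwise it would take
all small values near that zero, and some of them again near infinity. Hence
\[
f=1/k
\]
maps $\mathcal{S}$ conformally onto $\mathbb{C}$, and $f=s+O(s^{2})$ at $s=0$.

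On the ray $\zeta\geq\omega$ in $D$, the function $f$ is real and non-zero.
Letting $s\uparrow1$ shows that its value at $\zeta=\omega$ is $1/M(0)$. So
the image of the ray is $[1/M(0),\infty)$. Let $\Omega$ be $\mathcal{S}$ with
the ray removed. The slit plane $\mathbb{C}\setminus\lbrack a,\infty)$ has
conformal radius $4a$ at the origin. Therefore, in the coordinate $s$,
\begin{equation}
\text{the conformal radius of }\Omega\text{ at }s=0\text{ is }\frac{4}{M(0)}.
\label{radius}
\end{equation}

\subsection{General sources}

In the strip $\frac{1}{2}<\re s<1$, the function $\Phi$ is real only for real
$s$, and then $\Phi(s)<\omega$. So $\Omega$ contains the whole half-plane $\re
s<1$, whose conformal radius at $0$ is $2$. By the Schwarz lemma and
(\ref{radius}),
\begin{equation}
M(0)\leq2. \label{two}
\end{equation}

\subsection{A variational formula}

Write $\mathcal{D}(a,b)=\frac{1}{2\pi}\iint\nabla a\cdot\nabla b$, which does
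not depend on the conformal coordinate, and $\mathcal{D}(b)=\mathcal{D}(b,b)$.
We denote the point $s=0$ by $o$. Call a continuous function $b\geq0$ on
$\mathcal{S}$ \emph{admissible} if it vanishes on the ray and at infinity, is
harmonic in $\Omega$ off the seam, and has $\mathcal{D}(b)<\infty$.

Let $g_{\Omega}$ and $g_{H}$ be the Green's functions of $\Omega$ and $H$,
with singularity $-\ln|s|$ at $o$, extended by zero. Then $b_{\ast}=g_{\Omega
}-g_{H}$ is admissible. Since $H$ has conformal radius $1$ at $o$, we have
$b_{\ast}(o)=\ln[4/M(0)]$.

For admissible $b$ we have $\mathcal{D}(g_{\Omega},b)=b(o)$. To see this,
apply Green's formula to $(b-a)^{+}$, which has compact support in $\Omega$,
and let $a\downarrow0$. Also $\mathcal{D}(g_{H},b)=0$, as is seen by mapping
$H$ to a disk centered at the image of $o$ and using the mean value property.
Thus $\mathcal{D}(b_{\ast},b)=b(o)$. Expanding $\mathcal{D}(b-b_{\ast})\geq0$
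gives
\begin{equation}
\ln\frac{4}{M(0)}\geq2b(o)-\mathcal{D}(b), \label{Dir}
\end{equation}
with equality for $b=b_{\ast}$.

\subsection{Symmetric sources}

Suppose that $\nu_{ij}=\nu_{ji}$. Then the measure $e^{y/2}\Pi(dy)$ is even,
and $\psi(s)=\psi(1-s)$. We change coordinates to
\[
u=1-2s,\qquad w=1-2\zeta/\omega .
\]
Now $H$ is the half-plane $\re u>0$, with $o$ at $u=1$. The region $D$ is the
half-plane $\re w<0$, and the ray is $w\leq-1$. The source enters only through
the identification $w=W(u)$. Here $W(0)=0$, $W(1)=1$, and $W^{\prime}$ is
proportional to
\[
-\psi(s)=\int\left[  \cosh\frac{y}{2}-\cosh\frac{uy}{2}\right]  e^{y/2}
\,\Pi(dy).
\]
So $W$ is a convex combination of the functions
\begin{equation}
W_{a}(u)=\frac{au\cosh a-\sinh au}{a\cosh a-\sinh a},\qquad a=\frac{\theta}
{2}|r_{i}-r_{j}|. \label{Wa}
\end{equation}
On the seam we write $W(iy)=ih(y)$. The function $h$ is odd and increasing.

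\paragraph{The comparison surface.}

Let $\mathcal{S}_{0}$ be the surface constructed in the same way from
$\psi_{0}(s)=s^{2}-s$. For this surface
\[
W_{0}(u)=\tfrac{1}{2}(3u-u^{3}),\qquad h_{0}(y)=\tfrac{1}{2}(3y+y^{3}).
\]
The two expressions
\[
f_{0}=s\sqrt{1-2s/3},\qquad f_{0}=\sqrt{(1-w)/6}
\]
agree where the coordinates overlap. They define a holomorphic function on
$\mathcal{S}_{0}$ that has one simple zero and tends to infinity at infinity.
As in Section 5.1, it maps $\mathcal{S}_{0}$ conformally onto $\mathbb{C}$.
Its value at $w=-1$ is $1/\sqrt{3}$. So the function $b_{0}$ that plays the
role of $b_{\ast}$ on $\mathcal{S}_{0}$ satisfies
\begin{equation}
2b_{0}(o)-\mathcal{D}(b_{0})=\ln\frac{4}{\sqrt{3}}. \label{Dir0}
\end{equation}

Let $\beta_{0}(y)$ be the value of $b_{0}$ at $u=iy$. It is even, and we check
that it is strictly decreasing for $y>0$. On the seam, $F=\sqrt{3}f_{0}$ lies
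on the hyperbola $\re F^{2}=\frac{1}{2}$, and $p=\re F\geq1/\sqrt{2}$
increases with $|y|$. The level curves of the Green's function are ellipses in
the variable $1/F$, with foci $0$ and $1$. This gives
\[
\cosh\beta_{0}=\frac{1+|1-F|}{|F|}=\frac{p+(\sqrt{2}-1)/2}{\sqrt{p^{2}-1/4}},
\]
which decreases in $p$.

\paragraph{Comparison of the seams.}

Define $\eta(y)$ by $h_{0}(\eta(y))=h(y)$. We claim that
\begin{equation}
\eta(y)/y\ \text{ is non-increasing and at most }1,\qquad y>0. \label{eta}
\end{equation}
The main step is the inequality
\begin{equation}
(1+y^{2})\,yh^{\prime}\leq(1+3y^{2})\,h-2y^{3}. \label{lin}
\end{equation}
It is preserved by convex combinations, so we may take $W=W_{a}$. Put $t=ay$.
The right side of (\ref{lin}) minus the left side, multiplied by $a\cosh
a-\sinh a$, is
\[
2y^{3}\sinh a-(1+3y^{2})\sin t+(1+y^{2})\,t\cos t .
\]
Since $\sinh a\geq a+a^{3}/6$, this is at least
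\[
y^{2}\left[  t(2+\cos t)-3\sin t\right]  +\left[  \frac{t^{3}}{3}-\int_{0}
^{t}\tau\sin\tau\,d\tau\right]  .
\]
The second bracket is clearly non-negative. So is the first, because $t-3\sin
t/(2+\cos t)$ has derivative $(1-\cos t)^{2}/(2+\cos t)^{2}$. This proves
(\ref{lin}).

By the inequality of the arithmetic and geometric means, $3\eta y^{2}\leq
\eta^{3}+2y^{3}$. Since $2h=3\eta+\eta^{3}$, this says that the right side of
(\ref{lin}) is at most $3(1+y^{2})(h-\eta)$. Hence
\[
y\,\eta^{\prime}\,h_{0}^{\prime}(\eta)=yh^{\prime}\leq3(h-\eta)=\eta
\,h_{0}^{\prime}(\eta),
\]
and $\eta(y)/y$ is non-increasing. Its limit at $0$ is $\frac{2}{3}h^{\prime
}(0)$. The bound $W_{a}^{\prime}(0)\leq\frac{3}{2}$ is equivalent to $3\sinh
a\leq a(2+\cosh a)$, which holds term by term in the Taylor series. This
completes the proof of (\ref{eta}).

\paragraph{The trial function.}

We define $b$ on $\mathcal{S}$ as follows. In $D$ it is the same function of
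$w$ as $b_{0}$. Its value at the point $u=iy$ of the seam is then
$\beta(y)=\beta_{0}(\eta(y))$. In $H$ it is the Poisson integral of $\beta$.
By (\ref{eta}) we have $\beta\geq\beta_{0}$, and so
\begin{equation}
b(o)\geq b_{0}(o). \label{val}
\end{equation}

The functions $b$ and $b_{0}$ have the same Dirichlet integral over $D$. Over
$H$ we use Douglas's formula
\[
\iint_{H}|\nabla b|^{2}=\frac{1}{2\pi}\iint_{\mathbb{R}^{2}}\frac{[\beta
(t)-\beta(t^{\prime})]^{2}}{(t-t^{\prime})^{2}}\,dt\,dt^{\prime}.
\]
For $0<l<\beta(0)$, let $y_{l}>0$ solve $\beta(y_{l})=l$. We substitute
$\beta(t)=\int\mathbf{1}\{|t|<y_{l}\}\,dl$ and integrate first in $t$ and
$t^{\prime}$, the integrand being non-negative. This gives
\begin{equation}
\iint_{H}|\nabla b|^{2}=\frac{2}{\pi}\int_{0}^{\beta(0)}\int_{0}^{\beta(0)}
\ln\left\vert \frac{y_{l}+y_{l^{\prime}}}{y_{l}-y_{l^{\prime}}}\right\vert
dl\,dl^{\prime}. \label{energy}
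\end{equation}
The same formula holds for $b_{0}$, with $\eta(y_{l})$ in place of $y_{l}$. If
$y_{l}>y_{l^{\prime}}$, the logarithm is a decreasing function of
$y_{l}/y_{l^{\prime}}$, and by (\ref{eta}) this ratio is at least $\eta
(y_{l})/\eta(y_{l^{\prime}})$. Therefore $\mathcal{D}(b)\leq\mathcal{D}
(b_{0})$, and in particular $b$ is admissible. Combining this with
(\ref{Dir}), (\ref{Dir0}) and (\ref{val}), we get $4/M(0)\geq4/\sqrt{3}$.
Together with (\ref{two}) and Result \ref{R2}, this proves the main bounds.

\begin{result}
\label{R3}For every source that satisfies (A) and (B), and every $\gamma$ in
the range (\ref{stab}),
\[
e^{-z}\leq M(\chi)\leq2zK_{1}(z),\qquad\chi\geq0.
\]
If the source is symmetric, then $M(\chi)\leq\sqrt{3}\,zK_{1}(z)$.
\end{result}

\section{Extremal sources}

\subsection{The descending and ascending cycles}

Take non-lattice rates $0=r_{0}<r_{1}<\cdots<r_{n}=1$, and let the source run
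through them cyclically, with exponential holding times of mean one. Every
$\theta>0$ corresponds to some $\gamma$ in (\ref{stab}). We let the mesh
$\max(r_{j}-r_{j-1})$ tend to $0$, and then let $\theta\rightarrow\infty$.

Suppose first that the source steps down from $r_{j}$ to $r_{j-1}$, and jumps
from $0$ back to $1$. Up to a constant factor,
\[
\Pi=\delta_{-\theta}+\sum_{j=1}^{n}e^{\theta(r_{j-1}-1)}\,\delta_{\theta
(r_{j}-r_{j-1})}.
\]
As the mesh tends to $0$, the upward jumps become a drift $1-e^{-\theta}$, and
$\psi(s)\rightarrow(1-e^{-\theta})s+e^{-\theta s}-1$. In the iterated limit
$\omega\rightarrow\frac{1}{2}$, so that $\chi\rightarrow z^{2}/2$ for fixed
$z$. Moreover $V_{t}\rightarrow t$ in probability, uniformly up to the first
downward jump, which occurs at an exponential time of mean one. We take this
time for $t$ in (\ref{M}). Fatou's lemma and (\ref{B}) give
\[
\liminf M(\chi)\geq\int_{0}^{\infty}e^{-t}\,e^{t/2-z^{2}/(2t)}\,dt=2zK_{1}
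(z).
\]

Suppose next that the source runs through the cycle in the opposite direction.
Up to a constant factor,
\[
\Pi=e^{-\theta}\delta_{\theta}+\sum_{j=1}^{n}e^{\theta(r_{j}-1)}
\,\delta_{-\theta(r_{j}-r_{j-1})}.
\]
As the mesh tends to $0$, $\psi(s)\rightarrow-(1-e^{-\theta})s+e^{-\theta
}(e^{\theta s}-1)$, locally uniformly in $\mathbb{C}$. In the iterated limit
$\mu\rightarrow1$ and $\omega\rightarrow\frac{1}{2}$. Thus $\kappa
\rightarrow1$, and (\ref{first}) shows that $M(\chi)\rightarrow e^{-z}$.

\subsection{Symmetric sources near saturation}

Fix a symmetric source and let $\gamma\downarrow\E R(0)$. Then $\theta
\rightarrow0$, and (\ref{Wa}) shows that $W\rightarrow W_{0}$ locally
uniformly in $\mathbb{C}$. In the coordinate $u$, the maps $f$ are univalent
in $\re u>-1$, with a fixed value and a fixed derivative at $u=1$. So any
sequence of them has a subsequence that converges to a univalent function.
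Along this subsequence, the values and $w$-derivatives of $f$ at
$w=W(-\frac{1}{2})$ converge, the latter to a non-zero limit. Hence a further
subsequence converges in $\re w<0$ as well.

The two limits form a holomorphic function on $\mathcal{S}_{0}$, which is
injective by Hurwitz's theorem. An injective entire function is affine, so the
limit is an affine function of $f_{0}$. By the normalization at $o$ it equals
$f_{0}$. Evaluating at $w=-1$, we find that $M(0)\rightarrow\sqrt{3}$. We have
thus shown the following.

\begin{result}
\label{R4}There is a sequence of Markov sources with non-lattice rates, and of
values of $\gamma$, along which $M\rightarrow2zK_{1}(z)$ for every fixed
$z\geq0$. There is another along which $M\rightarrow e^{-z}$ for every fixed
$z\geq0$. For each symmetric source that satisfies (A) and (B),
$M(0)\rightarrow\sqrt{3}$ as $\gamma\downarrow\E R(0)$.
\end{result}

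\section{Summary and discussion}

We list the conclusions for non-lattice rates, under (A), (B) and
(\ref{stab}). Here $N\rightarrow\infty$ with the source and $\gamma$ fixed,
and $z=2\sqrt{\omega\theta Nx}$, with $\omega$ and $\mu$ as in (\ref{omega})
and (\ref{kappa}).

\begin{enumerate}
\item $x=0$:
\[
1\leq\lim\frac{\Pr[X>0]}{\Pr[Z>c]}\leq\left\{
\begin{array}[c]{ll}
2 & \text{for all sources,}\\
\sqrt{3} & \text{for symmetric sources.}
\end{array}
\right.
\]

\item $Nx$ fixed:
\[
e^{-z}\leq\lim\frac{\Pr[X>x]}{\Pr[Z>c]}\leq2zK_{1}(z),\qquad\lim\Pr[X>x\mid
X>0]\leq zK_{1}(z).
\]

\item $Nx\rightarrow\infty$ and $x\rightarrow0$, if (C) also holds:
\[
\Pr[X>x]\sim\frac{1}{2\theta\sigma}\sqrt{\frac{\mu}{\pi\omega N}}\,\exp\left(
-NI-2\sqrt{\omega\theta Nx}\right)  .
\]
\end{enumerate}

Item 1 says that, in the limit, the buffer spends no more time draining than
filling. The worst sources are those that rise abruptly and decline gradually.
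Running such a source backward in time changes neither $\Pr[Z>c]$ nor $\omega
$, but it moves $M$ from the upper bound in item 2 to the lower one. This
dependence on the direction of time does not show in the exponent.

Result \ref{R1} also extends the insensitivity found in \cite{MK} from the
decay rate to the probability itself, in the range of $x$ considered here. For
instance, \textbf{on}-\textbf{off} sources that satisfy (A) and (B) have the
same asymptotics for $x=O(1/N)$ as exponential sources with the same mean
periods. The corner formula of Morrison \cite{Morrison}, recovered in
\cite[Section 8]{DK}, therefore applies to them unchanged, even if their
periods have heavy tails.

For lattice rates, which include the model of \cite{AMS}, Result \ref{R1}
holds for every position of $c$. Results \ref{R2} and \ref{R3} then describe
the weighted average (\ref{avg}), and they control each $M_{\alpha}$ only up
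to a factor $e^{\pm\theta d}$. We have not treated buffer levels that stay
bounded away from zero as $N\rightarrow\infty$.

\end{document}
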